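# Schrödinger PCA Revisited: A Short Proof of the Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Qian, Wang, Yan and Yang showed that the principal component analysis (PCA) of a locally correlated random field is approximated by a Schrödinger problem. The eigenvalue error is $O(c_1+c_2)$, where $c_1$ measures the curvature of the standard deviation and $c_2$ bounds the third derivatives of the trial functions. We give a shorter proof. Replacing the geometric mean of two variances by their arithmetic mean splits the error exactly into two terms, one controlled by $c_1$ and the other by $c_2$. The constants are explicit, no smallness is assumed, and Gaussian and exponential correlations are treated together.

## I. Introduction

Spatial data in the physical sciences are often modeled as random fields and compressed by PCA. Liu *et al.* [1] found that, when correlations are local, the leading PCA modes behave like the bound states of a quantum particle. The variance of the field supplies the potential well, and the correlation length sets the mass.

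Their proof expands both the amplitude of the covariance and the trial function, then estimates the products of the two expansions. Does the amplitude need to be expanded at all? The purpose of this paper is to show that it does not. A covariance is symmetric in its two points, so the whole amplitude can be moved to one of them at the cost of a perfect square. TABLE I compares the two arguments.

**TABLE I.** The two proofs of the duality.

| | Ref. [1] | This paper |
|---|---|---|
| Amplitude | Taylor expansion | Algebraic identity and a Lipschitz bound |
| Error terms | Involve $\nabla\phi$, $\phi''$, $\nabla A$ and $c_1c_2$ | One multiple of $c_1$, one of $c_2$ |
| Integration by parts | Part of the main computation | Only to change the operator ordering |
| Exponential kernel | Second computation | Same proof |
| Constants | Unspecified | Explicit |

The only earlier proof of this theorem that we know is in [1], and we keep its reduction to Rayleigh quotients. Related comparisons are known between the Kac transfer operator and the Schrödinger semigroup [2, 3], and between difference operators and harmonic oscillators [4]. They have different hypotheses and use semigroup, probabilistic or microlocal methods. Our tools are classical. The main identity is the double commutator identity behind the IMS localization formula [5], whose nonlocal form was suggested by Loss and appears in Lieb and Yau [6, Theorem 9]; see also [7, Lemma 3.5]. The Lipschitz bound goes back to Landau and Glaeser [8, 9]. Our contribution is to notice that these two facts remove every cross term from the duality. Both are proved below.

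## II. Method

### A. Notations and Backgrounds

**Random Field** The domain $\Omega$ is $\mathbb R^d$ or a periodic box. In the periodic case, functions are extended periodically, kernels are invariant under simultaneous lattice shifts, and $x$ runs over one cell while $y$ runs over $\mathbb R^d$. Functions are real. A symmetric tensor $B$ has norm $\sup_{|e|=1}|B(e,\dots,e)|$.

Let $A\ge0$ be the variance of the field and let $a=\sqrt A$. The covariance is

$$C(x,y)=a(x)\,k(x,y)\,a(y). \tag{1}$$

The main example is the Gaussian kernel of [1],

$$k(x,y)=Z^{-1}e^{-\frac12(y-x)^T\Sigma^{-1}(y-x)},\qquad Z=(2\pi)^{d/2}(\det\Sigma)^{1/2}. \tag{2}$$

We divide by $Z$ from the start, whereas [1] discards this factor after its Eq. (A15). We use only that $k$ is symmetric and nonnegative and that, with $r=y-x$,

$$\int k\,dy=1,\qquad \int k\,r\,dy=0,\qquad \int k\,rr^T\,dy=\Sigma(x), \tag{3}$$

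$$\mu_p:=\sup_x\int k\,|r|^p\,dy<\infty\qquad(p=2,3). \tag{4}$$

For the Gaussian, $\mu_2=\operatorname{Tr}\Sigma$ and $\mu_3\le\sqrt3\,(\operatorname{Tr}\Sigma)^{3/2}$.

**PCA** The PCA modes are the eigenfunctions of the integral operator $C$, listed by decreasing eigenvalue. For $\|\phi\|_2=1$ the Rayleigh quotient is

$$R_{pca}(\phi)=\iint\phi(x)\,C(x,y)\,\phi(y)\,dx\,dy. \tag{5}$$

**Schrödinger Equation** For a potential $V$ and an inverse mass matrix $\Sigma_m$, the Hamiltonian and Rayleigh quotient of [1, Eqs. (5), (10)] are

$$\hat H\phi=-\tfrac12\operatorname{Tr}(\Sigma_m\phi'')+V\phi,\qquad R_{se}(\phi)=\int\phi\,\hat H\phi\,dx. \tag{6}$$

A position-dependent mass allows several orderings of the kinetic term [10]. The appendix of [1] uses the Hermitian ordering $\tilde H=-\frac12\nabla\cdot\Sigma_m\nabla+V$, whose quotient is

$$\tilde R_{se}(\phi)=\int\big(\tfrac12\nabla\phi^T\Sigma_m\nabla\phi+V\phi^2\big)\,dx. \tag{7}$$

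We prove the theorem for both.

### B. The duality between PCA and the Schrödinger equation

**Theorem 1.** (Informal) *Set $V=-A$ and $\Sigma_m=A\Sigma$. Then the PCA eigenvalues are the negatives of the Schrödinger energies, up to an error linear in the curvature of $\sqrt A$ and in the third derivatives of the trial functions.*

The formal statement and its proof are in Appendix A. The idea is the identity

$$a(x)a(y)=\tfrac12A(x)+\tfrac12A(y)-\tfrac12\big(a(x)-a(y)\big)^2. \tag{8}$$

The first two terms contribute equally to Eq. (5). Together they give $\int A\phi\bar\phi\,dx$, where

$$\bar\phi(x)=\int k(x,y)\,\phi(y)\,dy$$

is a local average that does not involve $A$. Expanding this average to second order gives exactly $-R_{se}$. The last term of Eq. (8) is quadratic in the slope of $a$, so it is small for every $\phi$.

### C. Discussions

**Why the Proof Is Shorter** The remainder in [1] contains $c_1|\nabla\phi|$, $c_1|\phi''|$, $c_2|\nabla A|$ and $c_1c_2$, while the hypothesis on $\phi$ mentions only $\|\phi\|_2$ and $\|\phi'''\|_\infty$. Completing that argument therefore takes an interpolation inequality and an integration over $x$, both left implicit there. After Eq. (8), none of these products arises.

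**Conventions** Ref. [1] writes the error as $|\lambda_i-E_i|$ and records the change of sign in a footnote. We write $|\lambda_i+E_i|$. It also leaves the domain and the implied constant unspecified. Our constant involves $\|A\|_2$, which is finite for the compactly supported variances considered in [1], on every periodic box, and whenever the total variance $\int A$ is finite. Remarks (3) and (4) of Appendix A show that some dependence on the size of the field is unavoidable, and treat domains with a boundary.

**Other Correlations** The statement in [1] writes $\Sigma(x)$, but its kernel and its proof take $\Sigma$ constant. Theorem 1 contains that case and allows any $\Sigma(x)$ arising as in Eq. (3). Appendix B treats exponential correlations and general nonstationary ones.

## III. Conclusions and Discussions

The duality follows from the symmetry of the covariance, a Lipschitz bound on the standard deviation, and Taylor's formula for a local average. The kernel enters only through its moments. As in [1], the theorem concerns trial functions with bounded third derivatives, so applying it to computed eigenmodes calls for an a posteriori check. The explicit constants make that check quantitative.

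## References

[1] Z. Liu, S. Qian, Y. Wang, Y. Yan, and T. Yang. Schrödinger principal-component analysis: On the duality between principal-component analysis and the Schrödinger equation. *Phys. Rev. E* 104, 025307, 2021. arXiv:2006.04379.

[2] B. Helffer. Around the transfer operator and the Trotter–Kato formula. *Oper. Theory Adv. Appl.* 78, 1995.

[3] T. Ichinose and S. Takanobu. The norm estimate of the difference between the Kac operator and the Schrödinger semigroup: A unified approach to the nonrelativistic and relativistic cases. *Nagoya Math. J.* 149, 1998.

[4] M. Klein and E. Rosenberger. Harmonic approximation of difference operators. arXiv:1706.06357.

[5] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*, Chapter 3. Springer, 1987.

[6] E. H. Lieb and H.-T. Yau. The stability and instability of relativistic matter. *Commun. Math. Phys.* 118, 1988.

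[7] R. L. Frank, E. H. Lieb, and R. Seiringer. Hardy–Lieb–Thirring inequalities for fractional Schrödinger operators. *J. Amer. Math. Soc.* 21, 2008. arXiv:math/0610593.

[8] E. Landau. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proc. London Math. Soc.* (2) 13, 1914.

[9] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 1963.

[10] O. von Roos. Position-dependent effective masses in semiconductor theory. *Phys. Rev. B* 27, 7547, 1983.

[11] C. J. Paciorek and M. J. Schervish. Nonstationary covariance functions for Gaussian process regression. *Advances in Neural Information Processing Systems* 16, 273–280, 2003.

## Appendix A: Proof of Theorem 1

Following [1], both problems are posed on

$$\mathcal H_{c_2}=\{\phi\in L^2\cap C^3:\ \|\phi'''\|_\infty\le c_2\|\phi\|_2\}.$$

This set is a cone rather than a vector space, and the levels on it are the variational ones:

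$$\lambda_i=\sup_S\ \min_{\phi\in S,\ \|\phi\|_2=1}R_{pca}(\phi),\qquad E_i=\inf_S\ \max_{\phi\in S,\ \|\phi\|_2=1}R_{se}(\phi). \tag{A1}$$

Here $S$ runs over the $i$-dimensional subspaces contained in $\mathcal H_{c_2}$, and $i$ is any index for which one exists. On $\mathbb R^d$ with $c_2>0$ this is every index, by dilation. We define $\tilde E_i$ from $\tilde R_{se}$ in the same way. Remark (1) passes to the eigenvalues on $L^2$.

**Theorem 1.** (Formal) *Let $k\ge0$ be symmetric and satisfy Eqs. (3) and (4). Let $V=-A$ and $\Sigma_m=A\Sigma$, where $A\in L^2$ and $a=\sqrt A$ is bounded and $C^2$, with*

$$\|a\|_\infty\,\big\|\tfrac12a''\big\|_\infty\le c_1. \tag{A2}$$

*Then, for all $i$,*

$$|\lambda_i+E_i|\le\varepsilon:=2\mu_2\,c_1+\tfrac16\mu_3\|A\|_2\,c_2. \tag{A3}$$

*If $\Sigma$ is constant, then also $|\lambda_i+\tilde E_i|\le\tilde\varepsilon:=\varepsilon+3\mu_2c_1$.*

Eq. (A2) is the hypothesis of [1], because $\frac12a''=-\frac{A'^{\otimes2}}{8A^{3/2}}+\frac{A''}{4\sqrt A}$.

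*Proof.* Put $b=\frac12\|a''\|_\infty$. For every unit vector $e$ and all real $t$,

$$0\le a(x+te)\le a(x)+t\,e\cdot\nabla a(x)+bt^2.$$

The discriminant of the right side is therefore nonpositive, so

$$|\nabla a(x)|^2\le4a(x)b\le4c_1. \tag{A4}$$

Fix $\phi\in\mathcal H_{c_2}$ with $\|\phi\|_2=1$, and write $D\phi=\operatorname{Tr}(\Sigma\phi'')$. Averaging Taylor's formula for $\phi(y)$ against $k(x,y)$ and using Eq. (3) gives

$$\big|\bar\phi-\phi-\tfrac12D\phi\big|\le\tfrac16\mu_3c_2. \tag{A5}$$

Now insert Eq. (8) into Eq. (5). Since $k$ is symmetric and $\hat H\phi=-A(\phi+\frac12D\phi)$, we obtain the exact identity

$$R_{pca}+R_{se}=\int A\phi\,\big(\bar\phi-\phi-\tfrac12D\phi\big)\,dx-\frac12\iint k\,\big(a(x)-a(y)\big)^2\phi(x)\phi(y)\,dx\,dy. \tag{A6}$$

By Eq. (A5) and Cauchy–Schwarz, the first term has modulus at most $\frac16\mu_3c_2\|A\|_2$. By Eq. (A4), the inequality $|\phi(x)\phi(y)|\le\frac12\phi(x)^2+\frac12\phi(y)^2$ and symmetry, the second has modulus at most

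$$2c_1\iint k\,|x-y|^2\,\phi(x)^2\,dx\,dy\le2\mu_2c_1.$$

The same inequality gives $\iint k\,|\phi(x)\phi(y)|\le1$. Together with Eq. (A5), this shows that all the integrals above converge absolutely.

Thus $R_{pca}$ and $-R_{se}$ differ by at most $\varepsilon$ at every unit vector of $\mathcal H_{c_2}$. Taking $\sup_S\min_\phi$ of both proves Eq. (A3).

It remains to change the ordering when $\Sigma$ is constant. Multiply the product rule $\frac12\nabla\phi^T\Sigma\nabla\phi=\frac14D(\phi^2)-\frac12\phi D\phi$ by $A$ and integrate by parts:

$$\tilde R_{se}=R_{se}+\frac14\int(DA)\,\phi^2\,dx. \tag{A7}$$

Eqs. (A2) and (A4) give $|A''|=|2aa''+2\nabla a\nabla a^T|\le12c_1$. So the last term has modulus at most $3c_1\operatorname{Tr}\Sigma=3\mu_2c_1$, and the second claim follows as before.

To justify Eq. (A7) on $\mathbb R^d$, first use $A_n(x)=\chi(x/n)A(x)$ in place of $A$, where $\chi\in C_c^\infty$ is radially nonincreasing and equals $1$ near $0$. Then $A_n\uparrow A$, $DA_n\to DA$ boundedly, and $A\phi D\phi$ is integrable. Monotone convergence for the gradient term and dominated convergence for the others give the identity. $\square$

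The proof is complete. The following remarks concern the use and scope of the theorem.

**(1) Eigenvalues on $L^2$.** Let $\Sigma$ be constant. Let $\phi_1,\dots,\phi_i$ be the leading orthonormal eigenfunctions of $C$, and let $\psi_1,\dots,\psi_i$ be the lowest ones of the self-adjoint operator defined by Eq. (7) on its maximal form domain. Their spans attain the unconstrained extrema in the min–max principle. If both spans lie in $\mathcal H_{c_2}$, then $\lambda_i$ and $\tilde E_i$ are the true eigenvalues, and the theorem applies to them. This is the a posteriori use proposed in [1]. If only the individual eigenfunctions are known to lie in $\mathcal H_{c_2}$, their spans lie in $\mathcal H_{\sqrt i\,c_2}$ by Cauchy–Schwarz.

**(2) Eigenmodes.** The formal theorem of [1] concerns eigenvalues only, but the standard spectral gap argument also compares the modes. Suppose that the joint span $W$ of the $2i$ functions above lies in $\mathcal H_{c_2}$, and let $P$ be the orthogonal projection onto $W$. Suppose that $\lambda_i$ is simple and lies at distance $\gamma>0$ from the rest of the spectrum of $C$.

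The form $R_{pca}+\tilde R_{se}$ has norm at most $\tilde\varepsilon$ on $W$. Hence $\|P(C+\tilde E_i)\psi_i\|_2\le\tilde\varepsilon$, and so $\|P(C-\lambda_i)\psi_i\|_2\le2\tilde\varepsilon$. On $W$, the operator $PCP$ has the eigenvectors $\phi_1,\dots,\phi_i$, and its remaining eigenvalues are at most $\lambda_i-\gamma$. Therefore $\sin\angle(\phi_i,\psi_i)\le2\tilde\varepsilon/\gamma$.

**(3) The constant must depend on the size of the field.** Take the Gaussian kernel with $\Sigma=I$ and $A\equiv1$ on a periodic box of side $L$. Then $c_1$ may be arbitrarily small. With $q=2\pi/L$, the functions $1$ and $\cos qx_1$ are the first two eigenfunctions of both problems. Their span lies in $\mathcal H_{c_2}$ for $c_2=\sqrt2\,q^3L^{-d/2}$, while

$$\lambda_2+E_2=e^{-q^2/2}-1+\tfrac12q^2\sim\tfrac18q^4\qquad(L\to\infty).$$

The ratio $(\lambda_2+E_2)/c_2$ is of order $L^{d/2-1}$, which is unbounded for $d\ge3$. So $\|A\|_2$ cannot in general be replaced by a function of $\|A\|_\infty$.

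**(4) Domains with a boundary.** For a field on a bounded open set $U$, it is not enough to check Eq. (A2) inside $U$. If $A\equiv1$ on $U$, constant trial functions give $E_1\le-1$, while the Gaussian covariance operator on $U$ has norm strictly less than $1$. The error then stays positive as $c_1,c_2\to0$.

No such problem occurs when $A$ has compact support in $U$, as in remark (4) of [1, Appendix A]. One extends $A$ by zero and applies the theorem on $\mathbb R^d$.

The bound $O(c_1+c_2)$ persists even if the trial functions are given only on $U$. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near the support of $A$. Replacing a unit vector $\phi$ by $\chi\phi$ changes none of the integrals (5)–(7), and $\|\chi\phi\|_2\le1$. On each ball of a fixed small radius centered in the support of $\chi$, the quadratic Taylor polynomial of $\phi$ has $L^2$ norm $O(1+c_2)$, hence coefficients $O(1+c_2)$. Thus $\|(\chi\phi)'''\|_\infty=O(1+c_2)$, and the proof bounds the error by $O\big(c_1+\|A\|_2(1+c_2)\big)$. Finally, $a$ and $\nabla a$ vanish on $\partial U$, so $\|a\|_\infty\le b\operatorname{diam}(U)^2$ and $\|A\|_\infty\le c_1\operatorname{diam}(U)^2$. The extra term $\|A\|_2$ is therefore $O(c_1)$.

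## Appendix B: Generalization of Theorem 1 to Other Correlations

The first part below is a quantitative form of Theorem 2 of [1]. The second allows nonstationary kernels, such as those of [11], which need not satisfy Eq. (3).

**Theorem 2.** *Let $A$ be as in Theorem 1.*

*(a) Let $k(x,y)\propto\exp(-|\Sigma^{-1/2}(y-x)|)$, normalized to have unit integral, with $\Sigma$ constant and positive definite. Then both bounds of Theorem 1 hold with $V=-A$ and $\Sigma_m=(d+1)A\Sigma$.*

*(b) Let $k\ge0$ be any symmetric kernel satisfying Eq. (4). Denote the three integrals in Eq. (3) by $m_0(x)$, $m_1(x)$ and $\Sigma(x)$, and assume that $m_0$ is bounded. Then Eq. (A3) holds for*

$$\hat H\phi=-A\big(m_0\phi+m_1\cdot\nabla\phi+\tfrac12\operatorname{Tr}(\Sigma\phi'')\big).$$

*Proof.* (a) The probability density proportional to $e^{-|z|}$ on $\mathbb R^d$ is rotation invariant, and its $p$-th absolute moment is $\Gamma(d+p)/\Gamma(d)$. Its mean is thus $0$ and its covariance is $(d+1)I$. Substituting $r=\Sigma^{1/2}z$ shows that $k$ satisfies Eqs. (3) and (4) with $(d+1)\Sigma$ in place of $\Sigma$, so Theorem 1 applies.

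(b) Averaging Taylor's formula now gives Eq. (A5) with $m_0\phi+m_1\cdot\nabla\phi+\frac12D\phi$ in place of $\phi+\frac12D\phi$. Make the same replacement in Eq. (A6). Both estimates are unchanged, and $\iint k\,|\phi(x)\phi(y)|\le\|m_0\|_\infty$ gives absolute convergence. $\square$

The factor $m_0$ in part (b) cannot be dropped. On a periodic box with $A\equiv1$ and constant $\phi$, the constants $c_1$ and $c_2$ may be arbitrarily small, while $R_{pca}$ equals the mean of $m_0$.
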